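# Conformal predictive distributions for arbitrary learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that every learning algorithm that outputs distribution functions can be turned into a conformal predictive system without setting aside a calibration set. The construction, called the Masking Prediction Machine (MPM), is always monotone in the label and exactly calibrated for IID observations, and it runs the learning algorithm only on subsets of the $n$ training observations. Suppose that deleting $m$ observations moves a forecast by at most $\beta\sqrt m$. Then, under a non-degeneracy condition, the MPM is within $O(\beta\ln^{3/2}n)$ of the jackknife predictive distribution, so exact validity costs about as much as losing one observation. For Bayesian algorithms we prove a lower bound that matches up to the logarithmic factor. In high-dimensional models where data splitting guarantees accuracy $n^{-1/4}$, the MPM attains $n^{-1/2}$, up to logarithms.

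**Keywords** Algorithmic stability · Conformal prediction · Jackknife · Predictive distributions · Regression

## 1 Introduction

This paper gives a general method for constructing conformal predictive distributions in the sense of Vovk et al. (2019c). Conformal p values are uniformly distributed whatever the underlying algorithm, but they form a distribution function only if they increase with the postulated label. Vovk et al. (2019c) found that this can fail even for Least Squares, unless the residuals are studentized. Other known examples, based on nearest neighbours, kernel ridge regression (Vovk et al. 2017) and histograms (Vovk 2019), also rely on the special form of the algorithm. Vovk et al. (2017, Section 7) point out that the shape of their predictive distributions hardly depends on the test object, and they suggest conformalizing more flexible Bayesian models. The general method available for this is data splitting (Vovk et al. 2019a, b).

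Definitions are collected in Sect. 2. In Sect. 3 we introduce the Masking Prediction Machine (MPM) and state that it is a conformal predictive system for every underlying algorithm. It is a full conformal method, yet it has an explicit form that involves no retraining on postulated labels. Section 4 records its validity in the online mode. Section 5 takes up the question of Burnaev and Wasserman (see Burnaev and Vovk 2014): how much accuracy must be given up for validity? For stable algorithms the MPM is close to the jackknife, and for stable Bayesian algorithms it is almost the closest valid method to the Bayesian forecast. A lower bound shows that the remaining loss is caused by monotonicity itself. The proofs are in Sect. 6, and Sect. 7 lists open problems.

Other ways of avoiding data splitting give up part of what we require.

- The jackknife is valid only approximately and under stability (Steinberger and Leeb 2023).
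- Cross-conformal methods, the jackknife+ (Barber et al. 2021) and its generalization by Bhattacharyya et al. (2026) can lose a factor of two in the error probability. The jackknife-minmax of Barber et al. (2021) is conservative.
- The methods of Ndiaye (2022) and Lee and Zhang (2025) need a correct stability bound for their validity.
- The bands of Allen et al. (2025a, b) need no monotonicity condition. However, the calibrated distribution function inside the band depends on the unknown label, and the band need not be thin.

The idea that observations whose position has been settled may be used to order the remaining ones comes from the theory of statistically equivalent blocks (Tukey 1947; Fraser 1951; Kemperman 1956). It reappears as masking in multiple testing (Lei and Fithian 2018). A predictive distribution requires all quantiles to be treated at once and consistently. We achieve this with overlapping masks at a sequence of scales, combined with an exchange of ranks inside nested random blocks.

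## 2 Forecasters and predictive systems

An observation $z=(x,y)$ consists of an object $x$ from a measurable space and a label $y\in\mathbb R$. All functions are assumed measurable, and "increasing" is used in the wide sense. For a function $Q(z_1,\dots,z_{n+1},\tau)\in[0,1]$, where $\tau\in[0,1]$, write
$$Q_n(y,\tau):=Q(z_1,\dots,z_n,(x_{n+1},y),\tau).$$

**Definition 1** (Vovk et al. 2019c) $Q$ is a *randomized predictive system* (RPS) if:

- **R1a** $Q_n$ is always increasing in $y$ and in $\tau$.
- **R1b** We always have $Q_n(y,0)\to0$ as $y\to-\infty$ and $Q_n(y,1)\to1$ as $y\to\infty$.
- **R2** $Q_n(y_{n+1},\tau)$ is uniform on $[0,1]$ whenever the observations are IID and $\tau$ is uniform and independent of them.

A *conformity measure* assigns a score $\alpha_i$ to each element $z_i$ of a bag of $n+1$ observations, as a function of that element and the bag. Its *conformal transducer* is
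$$Q:=\frac{|\{i:\alpha_i<\alpha_{n+1}\}|+\tau\,|\{i:\alpha_i=\alpha_{n+1}\}|}{n+1}.$$
It always satisfies R2. If it also satisfies R1a and R1b, it is a *conformal predictive system* (CPS).

We give each observation a *tag* $\theta$, drawn independently and uniformly from $[0,1)$. Formally the tag is one more attribute of the object. Randomized conformity measures of this kind are also used by Vovk (2019).

A *forecaster* $F$ maps each finite bag $D$ of observations, possibly empty, and each object $x$ to a distribution function $F_D(\cdot\mid x)$. It ignores tags, and nothing else is assumed about it. For $z=(x,y)$ we abbreviate $F_D(y\mid x)$ to $F_D(z)$.

Let $Z_m$ be the bag of the first $m$ observations and let $Z:=Z_n$. Set $u_j:=F_{Z\setminus\{z_j\}}(z_j)$, and let $G_n$ be the empirical distribution function of $u_1,\dots,u_n$. The *jackknife predictive distribution* is
$$J_n(y):=G_n\bigl(F_Z(y\mid x_{n+1})\bigr).\tag{1}$$
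It is monotone but not valid in general. The conformal transducer with the scores
$$\alpha_i:=F_{Z_{n+1}\setminus\{z_i\}}(z_i)\tag{2}$$
is valid but not monotone in general. We want both properties together with the accuracy of these two methods.

## 3 Masking prediction machine

The MPM locates each observation on finer and finer grids in $[0,1]$. To refine the position of an observation, it trains the forecaster with that observation and its current neighbours removed. Positions can move only a little at each stage. Consequently, a label affects only observations that are too far away to change places with it.

The parameters are:

- a positive integer $L_0$ and a number of stages $S\ge0$;
- numbers $1=\rho_0\ge\rho_1\ge\dots\ge\rho_S$ in $\{1,\frac12,\frac14,\dots\}$;
- a fixed *pilot forecast* $F_0(y\mid x)$, which plays no role in the basic case $L_0=1$.

Set $L_s:=4^sL_0$. The *$s$-cell* of $u\in[0,1]$ is $\langle u\rangle_s:=\max(1,\lceil L_su\rceil)$. An *$s$-block* is the set of all observations whose tags lie in a given dyadic interval of length $\rho_s$. We write med for the median of three numbers.

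**Cells.** A bag $D$ determines functions $c^D_s$, defined on all observations and taking values in $\{1,\dots,L_s\}$. Start from $c_0^D(z):=\langle F_0(z)\rangle_0$. For $s\ge1$, an $s$-block $B$, and $k\in\{1,\dots,L_{s-1}\}$, define the *mask* and its forecast by
$$H^D_s(B,k):=\{z\in D\cap B:\ |c^D_{s-1}(z)-k|\le8\},\qquad F^D_{s,B,k}:=F_{D\setminus H_s^D(B,k)}.\tag{3}$$
For $z\in B$, set
$$c_s^D(z):=\max_{1\le k\le c^D_{s-1}(z)}\operatorname{med}\Bigl(4k-7,\ \bigl\langle F^D_{s,B,k}(z)\bigr\rangle_s,\ 4k+4\Bigr).\tag{4}$$

**Ranks.** Given such a family $c=(c_0,\dots,c_S)$, let $\prec_s$ order observations lexicographically by $(c_s(z),y,\theta)$. Let $D'$ be a finite set of observations with distinct tags, let $z\in D'$, and let $B_s$ be the $s$-block containing $z$. Set $z^{(S)}:=z$, and for $s=S,\dots,0$ define:

- $r_s$ as the rank of $z^{(s)}$ in $D'\cap B_s$ under $\prec_s$;
- if $s\ge1$, $z^{(s-1)}$ as the element of rank $r_s$ in $D'\cap B_s$ under $\prec_{s-1}$.

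Put $R(z;D',c):=r_0$. In effect, the members of each block redistribute among themselves the ranks that they held at the previous stage.

**Definition 2** The *Masking Prediction Machine* is the conformal transducer with the scores
$$\alpha_i:=R(z_i;Z_{n+1},c^{Z_{n+1}}).$$
If two tags coincide, all scores are set to $0$.

**Theorem 1** *For every forecaster and all values of the parameters, the MPM is a CPS. If the tags are distinct and $z^y$ is the test observation with postulated label $y$, then*
$$Q_n(y,\tau)=\frac{R(z^y;Z\cup\{z^y\},c^Z)-1+\tau}{n+1}.\tag{5}$$

In particular, $Q_n(y,1)-Q_n(y,0)=1/(n+1)$, the same thickness as for the Least Squares Prediction Machine.

### 3.1 An explicit form

The cells in (5) are $c^Z$, computed from the training set alone. This gives the following algorithm.

---

**Algorithm 1** Masking Prediction Machine

**Require:** A tagged training set $Z$ and a test tag, with blocks $B_0\supseteq\dots\supseteq B_S$.

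1. Compute $c_0^Z$ on $Z$.
2. For $s=1,\dots,S$, train $F^Z_{s,B_s,k}$ for $k=1,\dots,L_{s-1}$, and compute $c_s^Z$ on $Z\cap B_s$ by (4).
3. Given a test object and a label $y$, compute $c_0^Z(z^y),\dots,c_S^Z(z^y)$.
4. Return (5).

---

The forecaster is trained fewer than $L_S/3$ times, all in step 2. One random test tag can serve a whole test set without affecting the validity of any single prediction, so steps 1 and 2 need to be run only once.

## 4 Validity in the online mode

Suppose that tagged observations arrive one by one. Each is predicted from its predecessors, with a fresh random number $\tau_n$ and with parameters that may depend on $n$. Every conformal transducer produces independent uniform p values in this protocol (Vovk et al. 2005, Theorem 8.1), which gives the following statement.

**Corollary 1** *For IID observations and any forecaster, the values $Q_n(y_{n+1},\tau_n)$, $n=1,2,\dots$, output by the MPM are independent and uniform on $[0,1]$.*

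Neither Theorem 1 nor Corollary 1 depends on the assumptions of the next section.

## 5 Efficiency

In this section the observations are exchangeable and their labels are almost surely distinct. This covers Bayesian models as well as IID ones. The letter $C$ denotes absolute constants.

Let $n\ge2$ and $\Lambda:=\lceil6\ln n\rceil$. Fix $\kappa\ge1$, $L_0$ and $\beta$ with
$$\sqrt\Lambda/n\le\beta\le1/(13\sqrt\Lambda L_0).$$
We take the largest $S$, and for $s\ge1$ the largest $\rho_s\in\{1,\frac12,\dots\}$, such that
$$13\beta\sqrt\Lambda\,L_S\le1,\qquad \rho_s\le\frac1{304\,\kappa n\beta^2L_s}.\tag{6}$$
Our assumptions are as follows, the first two being imposed for both $m=n-1$ and $m=n$.

- **A1** For every rule, possibly randomized, that looks at $z_1,\dots,z_m$ and selects $H\subseteq Z_m$ with $|H|\le19\kappa n/L_0$,
$$\mathbb P\Bigl(\sup_y\bigl|F_{Z_m\setminus H}(y\mid x_{m+1})-F_{Z_m}(y\mid x_{m+1})\bigr|>\beta\sqrt{|H|}\Bigr)\le\delta.$$
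- **A2** $\mathbb P\bigl(\sup_y|F_0(y\mid x_{m+1})-F_{Z_m}(y\mid x_{m+1})|>1/L_0\bigr)\le\delta$.
- **A3** With probability at least $1-\delta'$, no $S$-cell contains more than $\kappa n/L_S$ of $u_1,\dots,u_n$.

Condition A1 is out-of-sample stability: the rule does not see the object at which the forecasts are compared. It requires no consistency of the forecaster and no continuity in the training labels. Condition A2 is vacuous for $L_0=1$. Condition A3 says that the histogram of the $u_j$ is bounded by $\kappa$.

**Theorem 2** *Under A1–A3, with probability at least $1-n^2\delta-\delta'-n^{-2}$, the MPM satisfies*
$$\sup_{y,\tau}|Q_n(y,\tau)-J_n(y)|\le C\kappa\beta\ln^{3/2}n.$$

For comparison, data splitting with $m$ calibration observations has a sampling error of order $m^{-1/2}$, and A1 bounds the effect of withholding them by $\beta\sqrt m$. The best resulting guarantee is of order $\sqrt\beta$. By (6), the MPM attains its bound with fewer than $1/\beta$ runs of the forecaster.

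### 5.1 Comparison with the Bayesian oracle

In a *Bayesian model*, a parameter is drawn from a prior and the observations are IID given the parameter. The *oracle* is the forecaster $F$ that outputs the conditional distribution function of the label given the training data and the object. We assume that these distribution functions are continuous. Define
$$d(Q)^2:=\mathbb E\bigl(Q_n(y_{n+1},\tau)-F_Z(z_{n+1})\bigr)^2,\qquad \pi_n^2:=\mathbb E\int_0^1(G_n(t)-t)^2\,dt.$$
Thus $d(Q)$ is the root mean square Cramér–von Mises distance from $Q_n$ to the oracle's forecast.

**Theorem 3** *Consider any Bayesian model and its oracle.*

*(a) Every $Q$ satisfying R2 has $d(Q)\ge\pi_{n+1}$. The transducer (2) attains equality.*

*(b) Suppose A1 and A2 hold with $\kappa=7$ and $\delta\le n^{-2\Lambda}$. Then the MPM satisfies*
$$d(Q)\le\pi_{n+1}+C\beta\ln^{3/2}n,\qquad\text{and}\qquad \pi_{n+1}^2\le\frac1{6(n+1)}+4\beta^2+2\delta.$$

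So $\pi_{n+1}$ is the price of validity alone, and monotonicity adds at most $C\beta\ln^{3/2}n$ to it. The next theorem shows that an addition of order $\beta$ can be unavoidable, even for systems that are not conformal.

**Theorem 4** *For all $n\ge2$ and $\beta\in(0,1]$ there is a Bayesian model with the following properties.*

- *The oracle satisfies A1 with $\delta=0$ and with no restriction on $|H|$.*
- $\frac1{7(n+1)}\le\pi_{n+1}^2\le\frac1{5(n+1)}$.
- *Every RPS $Q$, with or without tags, has $d(Q)\ge\beta/40$.*

Take $L_0=1$ and consider the Bayesian models covered by Theorem 3(b). The two theorems show that the worst-case price of a valid predictive distribution over these models is of order $n^{-1/2}+\beta$, up to a factor of $\ln^{3/2}n$. The case $\beta=1$ of Theorem 4 shows that some stability assumption is needed for the price to tend to zero.

### 5.2 Two examples

In the first example the number of attributes is at least proportional to $n$, and the whole shape of the forecast depends on the object. The objects $x\in\mathbb R^p$ are IID and satisfy
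$$\mathbb E e^{v'x}\le e^{\|v\|^2/(2p)}\qquad\text{for all }v\in\mathbb R^p.$$
Independently of them, the $p\times r$ matrix $w$ has independent standard Gaussian entries. Given $x$ and $w$, the label has density proportional to $g_0(y)\exp(x'wT(y))$, where $g_0$ is a probability density and $T:\mathbb R\to\mathbb R^r$.

**Proposition 1** *Suppose $\sup_y\|T(y)\|\le K$ and $p\ge n/K$. For large $n$, Theorem 3(b) applies with $L_0=1$ and $\beta$ of order $n^{-1/2}\ln n$. Hence the MPM has*
$$d(Q)=O(n^{-1/2}\ln^{5/2}n),$$
*with constants depending only on $K$.*

In fixed dimension a crude pilot forecast makes the loss negligible. Let the observations be IID. Let $F_D=\Phi_{\hat w(D)}$, where $\hat w$ takes values in a fixed bounded subset of a Euclidean space, and let $F_0=\Phi_{w_0}$. Suppose that, for a constant $K\ge1$:

- $\Phi_w(z)$ is $K$-Lipschitz in $w$, and for each $w$ the random variable $\Phi_w(z_1)$ has a density bounded by $K$;
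- for $m=n-1,n$, with probability at least $1-n^{-3}$ we have both $\|\hat w(Z_m)-w_0\|\le Kn^{-1/5}$ and
$$\|\hat w(Z_m\setminus H)-\hat w(Z_m)\|\le K|H|/n\qquad\text{whenever }|H|\le n/K.$$

In regular problems such a $w_0$ can be computed from $\sqrt n$ additional observations.

**Proposition 2** *Under these conditions, the MPM with suitable parameters satisfies $\sqrt n\,\sup_{y,\tau}|Q_n(y,\tau)-J_n(y)|\to0$ in probability.*

Any weak limit of the empirical process $\sqrt n\,(G_n(t)-t)$ therefore also describes the deviation of the MPM from the fitted model. This is the kind of efficiency that Vovk et al. (2019c, Theorems 2 and 3) establish for Least Squares.

## 6 Proofs

### 6.1 Proofs for Sect. 3

Three facts follow from (4). First,
$$4c^D_{s-1}(z)-7\le c^D_s(z)\le4c^D_{s-1}(z)+4.\tag{7}$$
Second, only the values $k\ge c^D_{s-1}(z)-2$ matter in the maximum, since the other terms are at most $4c^D_{s-1}(z)-8$. Third, for fixed $D$, object and tag, $c_s^D$ is increasing in the label. This follows by induction on $s$, because each term of the maximum increases with the label and so does the range of $k$.

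The key lemma says that inserting an observation changes nothing in its own neighbourhood.

**Lemma 1** *Let $D^+:=D\cup\{z^*\}$ and $a_s:=c_s^D(z^*)$, and let $B_s$ be the $s$-block of $z^*$.*

*(a) For every $s$ and every observation $z\in B_s$,*
$$\operatorname{med}\bigl(a_s-17,\,c_s^{D^+}(z),\,a_s+17\bigr)=\operatorname{med}\bigl(a_s-17,\,c_s^{D}(z),\,a_s+17\bigr).$$
*In particular, $c_s^{D^+}(z^*)=a_s$.*

*(b) If $s\ge1$ and $|k-a_{s-1}|\le8$, then $H_s^{D^+}(B_s,k)=H_s^D(B_s,k)\cup\{z^*\}$, and so $F^{D^+}_{s,B_s,k}=F^D_{s,B_s,k}$.*

*Proof* Part (a) is trivial for $s=0$. Assume it for $s-1$ and write $a:=a_{s-1}$. If $|k-a|\le8$, the mask (3) involves only cells in $[a-16,a+16]$. Within $B_s\subseteq B_{s-1}$, membership of these cells is the same for $D$ and $D^+$. The mask for $D^+$ also contains $z^*$. This proves (b).

Now let $z\in B_s$. There are three cases.

- If $|c^D_{s-1}(z)-a|\le6$, then $c^{D^+}_{s-1}(z)=c^D_{s-1}(z)$. Every $k$ that matters in (4) is covered by (b), so $c_s^{D^+}(z)=c_s^D(z)$.
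- If $c^D_{s-1}(z)\ge a+7$, the same holds for $D^+$. By (7), both new cells are at least $4a+21\ge a_s+17$.
- If $c^D_{s-1}(z)\le a-7$, the same holds for $D^+$. Both new cells are at most $4a-24\le a_s-17$.

This proves (a) for $s$. □

**Lemma 2** *If the family $c$ satisfies (7), the observations in the definition of $R(z;D',c)$ satisfy $|c_s(z^{(s)})-c_s(z)|\le3$ for all $s$.*

*Proof* Let $g_s:=c_s(z^{(s)})-c_s(z)$, so that $g_S=0$. The numbers $c_s(z^{(s)})$ and $c_{s-1}(z^{(s-1)})$ are the $r_s$th smallest values of $c_s$ and of $c_{s-1}$ on the same set $D'\cap B_s$. Pointwise inequalities pass to order statistics, so these two numbers are related as in (7). The same is true of $c_s(z)$ and $c_{s-1}(z)$. Hence $|g_s-4g_{s-1}|\le11$. Since $g_{s-1}$ is an integer, $|g_s|\le3$ implies $|g_{s-1}|\le3$. □

#### Proof of Theorem 1

If two tags coincide, then $Q_n(y,\tau)=\tau$ for all $y$, and R1a and R1b hold. Suppose that the tags are distinct.

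*The scores form a permutation.* For each $s\ge1$, the rule that produces $z^{(s-1)}$ from $z^{(s)}$ matches two orderings of the observations in each $s$-block. It is therefore a permutation of $Z_{n+1}$, and so is the composition $z\mapsto z^{(0)}$. The scores are thus $1,\dots,n+1$ in some order, and $Q=(\alpha_{n+1}-1+\tau)/(n+1)$.

*The explicit form.* Let $Z^+:=Z\cup\{z^y\}$, and apply Lemma 1(a) with $D=Z$ and $z^*=z^y$. Consider an observation in $B_s$ whose cell $c_s^Z$ is within 3 of $a_s$. It has the same $\prec_s$-predecessors in $B_s$ for the family $c^Z$ as for $c^{Z^+}$. It therefore has the same rank in every subset of $Z^+\cap B_s$ that contains it.

By Lemma 2, this applies to each $z^{(s)}$ computed with $c^Z$. Backward induction on $s$ now shows that the two families give the same $z^{(s)}$ and $r_s$. This proves (5).

*Monotonicity.* Let $T_s:=Z\cap B_s$, and call the triple $(c_s^Z(z),\text{label},\text{tag})$ the $s$-key of $z$. As $y$ increases, the keys of the training observations stay fixed and all keys of $z^y$ increase. Hence $r_S$ increases.

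Let $\zeta$ be the $r_s$th smallest $(s-1)$-key in $T_s\cup\{z^y\}$. Then
$$r_{s-1}=r_s+\bigl|\{z\in T_{s-1}\setminus T_s:\text{ the }(s-1)\text{-key of }z\text{ is below }\zeta\}\bigr|.$$
The key $\zeta$ is increasing both in $r_s$ and in the key of $z^y$. By backward induction, $r_0$ is increasing in $y$, which gives R1a.

*The limits.* Only finitely many distribution functions enter $c^Z$. For large $y$ we therefore have $c_s^Z(z^y)=L_s$ for all $s$, and $y$ exceeds all training labels. Then $z^y$ is last in every order, and $r_0=n+1$. Similarly, $r_0=1$ when $-y$ is large. This gives R1b. □

### 6.2 Proofs for Sect. 5

#### Proof of Theorem 2

Write $c_s:=c_s^Z$. Let $B_s$ be the blocks of the test tag, let $T_s:=\{j\le n:z_j\in B_s\}$, and set
$$N_s:=2\kappa n\rho_s/L_s+\Lambda.$$
By (6) and the lower bound on $\beta$, we have $L_S\le n/(13\Lambda)$ and
$$76\beta^2N_s\le L_s^{-2},\qquad s=1,\dots,S.\tag{8}$$

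*Step 1: three events of high probability.* Let $E_1$ be the event that the bound in A3 holds and that, for every $s$, each $s$-cell contains at most $N_s$ of the $u_j$ with $j\in T_s$.

Given untagged data satisfying the bound in A3, each such count is binomial with mean at most $\mu:=\kappa n\rho_s/L_s$. It exceeds $2\mu+\Lambda$ with probability at most $e^{(e-1)\mu-2\mu-\Lambda}\le e^{-\Lambda}$. There are at most $2L_S\le n$ cells in all, so
$$\mathbb P(E_1^c)\le\delta'+ne^{-\Lambda}.$$

Let $D_j:=Z\setminus\{z_j\}$ for $j\le n$, and let $D_{n+1}:=Z$. Let $E_2$ be the event that, for all $j\le n+1$:

- the pilot forecast at $x_j$ is uniformly within $1/L_0$ of $F_{D_j}(\cdot\mid x_j)$;
- every mask $H=H_s^{D_j}(B_s,k)$ of size at most $19\kappa n/L_0$ satisfies
$$\sup_y|F_{D_j\setminus H}(y\mid x_j)-F_{D_j}(y\mid x_j)|\le\beta\sqrt{|H|}.$$

Each of these masks is selected using only $D_j$ and the tags. Exchangeability, A1 and A2 therefore give
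$$\mathbb P(E_2^c)\le(n+1)L_S\delta\le n^2\delta.$$

For $s\ge1$ let $q_s:=\rho_s/\rho_{s-1}$. Call a vector $(d_j)_{j\in T_{s-1}}$ *admissible* if
$$d_j=\mathbf 1\{j\in I\}-\mathbf 1\{u_j\le u\}$$
for some real $u$ and some initial segment $I$ of $T_{s-1}$ under $\prec_{s-1}$. There are at most $(n+1)^2$ such vectors. Let $E_3$ be the event that, for all $s$ and all admissible vectors,
$$\Bigl|\sum_{j\in T_{s-1}}\bigl(\mathbf 1\{j\in T_s\}-q_s\bigr)d_j\Bigr|\le\Bigl(2\Lambda q_s\sum_j|d_j|\Bigr)^{1/2}+\Lambda.\tag{9}$$

Condition on the untagged data, the test tag, and $T_0,\dots,T_{s-1}$. Since the labels are distinct, this determines the admissible vectors. The indicators $\mathbf 1\{j\in T_s\}$, $j\in T_{s-1}$, remain independent with mean $q_s$. Bernstein's inequality gives
$$\mathbb P(E_3^c)\le2S(n+1)^2e^{-\Lambda}.$$

The three failure probabilities add up to at most $n^2\delta+\delta'+n^{-2}$. From now on suppose that $E_1$, $E_2$ and $E_3$ hold. Fix any $y$ and put $u:=F_Z(y\mid x_{n+1})$.

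*Step 2: the cells are accurate.* We claim that, for all $s$,
$$|c_s(z_j)-\langle u_j\rangle_s|\le1\quad(j\in T_s),\qquad |c_s(z^y)-\langle u\rangle_s|\le1.\tag{10}$$
For $s=0$ this follows from $E_2$. Assume it for $s-1$. The $u_j$ of the observations in a mask $H^Z_s(B_s,k)$ then lie in at most 19 of the $(s-1)$-cells, that is, in at most 76 of the $s$-cells. By $E_1$, the size of the mask is at most $\min(76N_s,\,19\kappa n/L_0)$.

Let $j\in T_s$ and $a:=c_{s-1}(z_j)$, and let $\max(1,a-2)\le k\le a$. Lemma 1, with $D=D_j$ and $z^*=z_j$, shows that
$$H^Z_s(B_s,k)=H^{D_j}_s(B_s,k)\cup\{z_j\}.$$
So $F^Z_{s,B_s,k}$ is one of the forecasts controlled by $E_2$ at $x_j$, and (8) gives
$$|F^Z_{s,B_s,k}(z_j)-u_j|\le\beta\sqrt{76N_s}\le1/L_s.$$

Hence $\langle F^Z_{s,B_s,k}(z_j)\rangle_s$ is within 1 of $b:=\langle u_j\rangle_s$. The inductive assumption gives $4a-7\le b\le4a+4$. The term $k=a$ in (4) is therefore within 1 of $b$. The terms $k=a-2,a-1$ are at most $\max(4k-7,b+1)=b+1$.

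This proves (10) for $z_j$. For $z^y$ the argument is the same, with $E_2$ applied for $j=n+1$.

*Step 3: the ranks are accurate.* Let $z^{(s)}$ and $r_s$ refer to (5). Define
$$e_s:=r_s-|\{j\in T_s:u_j\le u\}|,\qquad d^s_j:=\mathbf 1\{z_j\preceq_sz^{(s)}\}-\mathbf 1\{u_j\le u\}\quad(j\in T_s),$$
and $\iota_s:=\mathbf 1\{z^y\preceq_sz^{(s)}\}$.

By Lemma 2 and (10), $d_j^s\ne0$ implies $|\langle u_j\rangle_s-\langle u\rangle_s|\le5$. Thus $\sum_j|d_j^s|\le11N_s$.

In the block $B_s$, the number $r_s$ is both the $\prec_s$-rank of $z^{(s)}$ and, for $s\ge1$, the $\prec_{s-1}$-rank of $z^{(s-1)}$. Therefore
$$e_s=\iota_s+\sum_{j\in T_s}d^s_j=\iota_{s-1}+\sum_{j\in T_s}d_j^{s-1}.$$
It follows that $|e_S|\le12N_S$ and
$$e_s-q_se_{s-1}=(1-q_s)\iota_{s-1}+\sum_{j\in T_{s-1}}\bigl(\mathbf 1\{j\in T_s\}-q_s\bigr)d^{s-1}_j.$$

If $q_s=1$, the right-hand side is zero. Otherwise, (9) together with $q_sN_{s-1}\le4N_s$ and $\Lambda\le N_s$ bounds its absolute value by $12\sqrt{\Lambda N_s}$. In that case $\rho_s<1$, so the maximality of $\rho_s$ gives $1/\rho_s\le608\kappa n\beta^2L_s$. Using (8), we obtain in both cases
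$$\Bigl|\frac{e_s}{\rho_s}-\frac{e_{s-1}}{\rho_{s-1}}\Bigr|\le C\kappa n\beta\sqrt\Lambda.$$

The maximality of $S$ gives $1/L_S\le52\beta\sqrt\Lambda$, and so
$$\frac{|e_S|}{\rho_S}\le\frac{24\kappa n}{L_S}+12\Lambda\max\bigl(1,\,608\kappa n\beta^2L_S\bigr)\le C\kappa n\beta\sqrt\Lambda.$$
Summing over the stages yields $|e_0|\le C(S+1)\kappa n\beta\sqrt\Lambda$. Finally, $S\le\log_4n$, and (1) and (5) give $|Q_n(y,\tau)-J_n(y)|\le(|e_0|+2)/n$. □

#### Proof of Theorem 3

We need the completeness of the bag of observations, which goes back to Halmos (1946); see Tibshirani et al. (2026) for related universality results in conformal prediction.

**Lemma 3** *If $Q$ satisfies R2, it is uniformly distributed under every exchangeable distribution of $z_1,\dots,z_{n+1}$.*

*Proof* Let $h(z_1,\dots,z_{n+1})$ be the probability that $Q\le t$, taken over $\tau$ and any tags. Fix $z_1,\dots,z_{n+1}$ and apply R2 to the distributions with masses $p_i$ at these points. By homogeneity we get the polynomial identity
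$$\sum_{i_1,\dots,i_{n+1}}p_{i_1}\cdots p_{i_{n+1}}\,h(z_{i_1},\dots,z_{i_{n+1}})=t\,(p_1+\dots+p_{n+1})^{n+1}.$$
The coefficients of $p_1\cdots p_{n+1}$ show that the average of $h$ over all permutations is $t$. □

Let $W_2$ be the quadratic Wasserstein distance and $U$ the uniform distribution on $[0,1]$. For any distribution function $G$ on $[0,1]$,
$$W_2(G,U)^2=\int_0^1(G^{-1}(v)-v)^2\,dv=\int_0^1(G(t)-t)^2\,dt.\tag{11}$$
Indeed, both integrals equal the integral of $2|t-v|$ over the region between the graph of $G$ and the diagonal.

Let $u_1^+,\dots,u_{n+1}^+$ be the scores (2). Their empirical distribution function is $G_{n+1}$, and $u_{n+1}^+=F_Z(z_{n+1})$.

*Part (a).* Given the bag $Z_{n+1}$, the variable $Q$ is uniform by Lemma 3, while $u^+_{n+1}$ has distribution $G_{n+1}$. So (11) gives $d(Q)\ge\pi_{n+1}$. The transducer (2) realizes the monotone coupling of these two distributions, which is optimal.

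*Part (b): verification of A3.* Fix an $S$-cell $I$, of length $\ell:=1/L_S$. For $j\le\Lambda$, let $v_j$ be the value at $z_j$ of the oracle trained on $z_{j+1},\dots,z_n$. These variables are independent and uniform (Rosenblatt 1952).

By A1, $|u_j-v_j|\le\beta\sqrt\Lambda\le\ell/2$ except with probability $\delta$. Since $\ell\ge1/n$,
$$\mathbb P(u_1,\dots,u_\Lambda\in I)\le(2\ell)^\Lambda+\Lambda\delta\le2(2\ell)^\Lambda.$$
Let $M$ be the number of the $u_j$ in $I$. By exchangeability,
$$\mathbb E\,M(M-1)\cdots(M-\Lambda+1)\le2(2n\ell)^\Lambda.$$
As $n\ell\ge\Lambda$, Markov's inequality gives $\mathbb P(M>7n\ell)\le2\cdot3^{-\Lambda}$. Thus A3 holds with $\kappa=7$ and $\delta'\le n^{-2}$.

*Part (b): the bound on $d(Q)$.* The variable $F_Z(z_{n+1})$ is uniform and independent of $Z$, so the jackknife (1) has distance exactly $\pi_n$ from the oracle. Theorem 2 now gives $d(Q)\le\pi_n+C\beta\ln^{3/2}n$.

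By A1, $\mathbb E(u_j-u_j^+)^2\le\beta^2+\delta$ for $j\le n$. Also, omitting $u^+_{n+1}$ changes $G_{n+1}$ by at most $1/n$ in the uniform norm. The triangle inequalities for the two sides of (11) yield
$$\pi_n\le\pi_{n+1}+\sqrt{\beta^2+\delta}+1/n\le\pi_{n+1}+C\beta.$$

*Part (b): the bound on $\pi_{n+1}$.* We use a leave-two-out argument in the spirit of Devroye and Wagner (1979). Fix $t$ and put $g(v):=\mathbf 1\{v\le t\}-t$. Let $v_1,v_2$ now be the values at $z_1,z_2$ of the oracle trained on $z_3,\dots,z_{n+1}$.

Each of the pairs $(u_1^+,v_2)$ and $(v_1,u_2^+)$ consists of independent uniform variables. Moreover, $\mathbb Eg(v_1)g(v_2)\ge0$, since $v_1$ and $v_2$ are IID given the parameter and $z_3,\dots,z_{n+1}$. Hence
$$\begin{aligned}\mathbb Eg(u_1^+)g(u_2^+)&\le\mathbb E\bigl[(g(u_1^+)-g(v_1))(g(u_2^+)-g(v_2))\bigr]\\&\le\mathbb P\bigl(|u_1^+-t|\le\beta,\ |v_2-t|\le\beta\bigr)+2\delta\le4\beta^2+2\delta.\end{aligned}$$
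Therefore $\mathbb E(G_{n+1}(t)-t)^2\le t(1-t)/(n+1)+4\beta^2+2\delta$. It remains to integrate over $t$. □

#### Proof of Theorem 4

We hide the parameter in the low-order digits of the labels, using the secret sharing scheme of Shamir (1979). We then construct an exchangeable distribution under which the training data look genuine but the oracle is biased.

*The model.* Put $N:=n+1$ and $\Delta:=\beta/4$. Fix an even integer $M\ge100/\Delta$. Let $q$ be a prime; asymptotic notation in this proof refers to $q\to\infty$. Identify the field $\mathbb F_q$ with $\{0,\dots,q-1\}$, and let $\mathcal P$ be the set of polynomials over it of degree less than $n$. A table of signs $b:\mathcal P\times\mathbb F_q\to\{-1,1\}$ will be chosen below.

For $\sigma=\pm1$, let $\mu_\sigma$ be the distribution on $\{0,\dots,M-1\}$ with mass $(1+2\sigma\Delta)/M$ at each $k<M/2$ and mass $(1-2\sigma\Delta)/M$ at each other point.

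The parameter $f$ is uniform on $\mathcal P$. Given $f$, the object $x$ is uniform on $\mathbb F_q$, and
$$y=k+\frac{f(x)+\xi}{q},\qquad k\sim\mu_{b(f,x)},$$
where $\xi$ is an independent uniform variable on $[0,1)$.

Each conditional distribution function of $y$ is within $\Delta+1/M$ of the uniform one on $[0,M]$, and so is every mixture of them. Any two forecasts of the oracle thus differ by at most $\beta$, which gives A1.

With probability $1-o(1)$ the objects are distinct, and then any $n$ observations determine $f$. The scores (2) thus agree with independent uniform variables with probability $1-o(1)$, and $\pi^2_{n+1}\to1/(6N)$.

*A second distribution.* Consider triples $(x,\sigma,w)$, where $x\in\mathbb F_q^N$ has distinct components, $\sigma\in\{-1,1\}^N$, and $w\in\mathbb F_q^N$. Let $f_i\in\mathcal P$ interpolate the points $(x_j,w_j)$, $j\ne i$. Let $\mathcal C_i$ be the condition
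$$b(f_i,x_i)=1\quad\text{and}\quad b(f_i,x_j)=\sigma_j\ \text{ for all }j\ne i.$$

Fix $x,\sigma,w_1,\dots,w_n$. As $i\le n$ and $w_N\ne f_N(x_N)$ vary, the polynomials $f_i$ are all different. Indeed, $f_i(x_N)=w_N$; and if $f_i=f_{i'}$ for the same $w_N$ and $i\ne i'$, this polynomial interpolates all $N$ points and equals $f_N$.

For a uniformly random table $b$, the events $\mathcal C_1\cap\dots\cap\mathcal C_n$ corresponding to these $q-1$ values of $w_N$ are therefore independent, each with probability $2^{-nN}$. There are only polynomially many choices of $x,\sigma,w_1,\dots,w_n$. By Hoeffding's inequality and the union bound, we can fix tables $b$ such that:

- uniformly in these choices, $(1+o(1))\,q\,2^{-nN}$ values of $w_N$ satisfy $\mathcal C_1,\dots,\mathcal C_n$;
- the event $E:=\{b(f,x_N)=1\text{ and the objects are distinct}\}$ has probability $\frac12+o(1)$ in the model.

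Define a distribution $\nu$ as follows. Draw $(x,\sigma,w)$ uniformly among the triples satisfying $\mathcal C_1,\dots,\mathcal C_N$. Then draw independent $k_i\sim\mu_{\sigma_i}$ and uniform $\xi_i$, and set $y_i:=k_i+(w_i+\xi_i)/q$. The distribution $\nu$ is exchangeable.

By the first property of $b$, the vector $(x,\sigma,w_1,\dots,w_n)$ is within $o(1)$ in total variation of being uniform subject to $\mathcal C_N$. That condition leaves $\sigma_N$ free, and $(\mu_1+\mu_{-1})/2$ is uniform. Consequently, up to $o(1)$ in total variation, the following hold under $\nu$:

- $(z_1,\dots,z_n,x_N)$ is distributed as in the model conditioned on $E$;
- $k_N$ is uniform and independent of this vector.

*The comparison.* Let $Q$ be an RPS, and set
$$\bar Q:=\frac1M\sum_{k=0}^{M-1}Q_n(k,\tau),\qquad \bar F:=\frac1M\sum_{k=0}^{M-1}F_Z(k\mid x_N).$$
By Lemma 3 and monotonicity,
$$\tfrac12=\mathbb E_\nu Q_n(y_N,\tau)\ge\mathbb E_\nu Q_n(k_N,\tau)=\mathbb E(\bar Q\mid E)+o(1).$$
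On $E$ the oracle knows $f$, and direct summation gives $\bar F=\frac12+\frac\Delta2-\frac1{2M}$.

For $y\in[k,k+1)$, monotonicity gives
$$|F_Z(y\mid x_N)-Q_n(y,\tau)|\ge F_Z(k\mid x_N)-Q_n(k+1,\tau).$$
Each value of $k$ has conditional probability at least $1/(2M)$. Therefore
$$d(Q)\ge\mathbb E|F_Z(z_N)-Q_n(y_N,\tau)|\ge\frac{\mathbb P(E)}2\,\mathbb E\Bigl(\bar F-\bar Q-\frac1M\Bigm|E\Bigr)\ge\frac\Delta8-\frac3{8M}-o(1).$$
The $o(1)$ term does not depend on $Q$. For large $q$ the last expression exceeds $\Delta/10=\beta/40$. □

#### Proof of Proposition 1

Here $C_K$ denotes constants depending only on $K$. Let $X$ be the data matrix of the first $m\le n$ objects.

For unit vectors $a$ and $v$ we have $\mathbb P(a'Xv>t)\le e^{-pt^2/2}$. There are $\frac14$-nets of the two unit spheres with at most $9^{n+p}$ pairs of points, and $\|X\|$ is at most twice the maximum of $a'Xv$ over these pairs. Hence $\|X\|\le6\sqrt{1+n/p}\le C_K$ except with probability $e^{-n}$.

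Fix such a training set and any $H$. Let $\Pi$ and $\Pi'$ be the posteriors of $w$ with and without $H$. The gradient of $\ln(d\Pi/d\Pi')$ is $X_H'\Gamma$, where $X_H$ consists of the rows of $X$ in $H$, and $\Gamma$ has $|H|$ rows of norm at most $2K$. Its Frobenius norm is at most $C_K\sqrt{|H|}$.

The negative log-density of $\Pi$ has Hessian at least the identity. For such measures the transport and logarithmic Sobolev inequalities (see Otto and Villani 2000) give
$$W_2(\Pi',\Pi)^2\le\int\|\nabla\ln(d\Pi'/d\Pi)\|^2\,d\Pi'\le C_K|H|.$$

Let $\gamma$ be an optimal coupling. The conditional distribution function of the label is $K$-Lipschitz in $w'x$, since its gradient is the covariance of $T$ with an indicator. So the supremum in A1 is at most
$$V:=K\int\|(w-\tilde w)'x_{m+1}\|\,d\gamma(w,\tilde w).$$

For a fixed matrix $A$ and $t\ge2$, the sub-Gaussian moment bound, applied to each column, gives $(\mathbb E\|A'x_{m+1}\|^t)^{1/t}\le C\sqrt{t/p}\,\|A\|_F$. By Minkowski's inequality, the conditional $L^t$ norm of $V$ is at most $C_K\sqrt{t|H|/n}$. By Markov's inequality, $V$ exceeds $e$ times this bound with probability at most $e^{-t}$.

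Taking $t:=3\Lambda\ln n$ proves A1 for large $n$, with $\beta=C_Kn^{-1/2}\ln n$ and $\delta=e^{-t}+e^{-n}\le n^{-2\Lambda}$. □

#### Proof of Proposition 2

Take
$$\kappa:=5K,\qquad L_0:=\lfloor n^{1/5}/K^2\rfloor,\qquad \beta:=K^2\sqrt{19\kappa/(nL_0)},$$
so that $\beta$ is of order $n^{-3/5}$. For large $n$, A1 and A2 hold with $\delta=n^{-3}$.

To check A3, choose a $1/n$-net of the parameter set of size polynomial in $n$. Except with probability $n^{-3}$, some point $w$ of the net satisfies $|u_j-\Phi_w(z_j)|\le2K^2/n$ for all $j$.

For fixed $w$ and a fixed interval of length $2/L_S$, the number of the $\Phi_w(z_j)$ in that interval is binomial with mean at most $2Kn/L_S$. It exceeds $5Kn/L_S$ with probability at most $e^{-Kn/L_S}$. Since $n/L_S$ is at least of order $n^{2/5}$, a union bound gives A3 with $\delta'\to0$.

Theorem 2 now bounds the distance by $O(n^{-3/5}\ln^{3/2}n)$ with probability tending to one. □

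## 7 Conclusion

This paper has shown that the requirement of monotonicity does not restrict the choice of the underlying algorithm. Every forecaster gives rise to a conformal predictive system, and for stable forecasters that system nearly coincides with the jackknife. In stable Bayesian models the worst-case price of a valid predictive distribution is $n^{-1/2}+\beta$, up to a logarithmic factor.

The following questions remain open:

- Can the factor $\ln^{3/2}n$ between Theorems 3 and 4 be removed?
- Condition A1 requires stability with high probability under data-dependent deletions, which local methods such as nearest neighbours need not have. Is stability under random deletions, or in mean square, enough for the same rate?
- The choice (6) uses $\beta$ and $\kappa$, and its constants were chosen to simplify the proofs. An adaptive choice of parameters and an experimental study are needed to assess the MPM at practical sample sizes.

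## References

Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R., & Ziegel, J. (2025a). In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.

Allen, S., Pescara, E., & Ziegel, J. (2025b). Residual distribution predictive systems. arXiv:2510.26914.

Barber, R. F., Candès, E. J., Ramdas, A., & Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, *49*, 486–507.

Bhattacharyya, A., Zhang, B., & Barber, R. F. (2026). Approximating full conformal prediction: Distribution free guarantees via the tournament correction. arXiv:2605.29200.

Burnaev, E., & Vovk, V. (2014). Efficiency of conformalized ridge regression. *JMLR: Workshop and Conference Proceedings*, *35*, 605–622.

Devroye, L., & Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, *25*, 202–207.

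Fraser, D. A. S. (1951). Sequentially determined statistically equivalent blocks. *Annals of Mathematical Statistics*, *22*, 372–381.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, *17*, 34–43.

Kemperman, J. H. B. (1956). Generalized tolerance limits. *Annals of Mathematical Statistics*, *27*, 180–186.

Lee, K., & Zhang, Y. (2025). Leave-one-out stable conformal prediction. arXiv:2504.12189.

Lei, L., & Fithian, W. (2018). AdaPT: An interactive procedure for multiple testing with side information. *Journal of the Royal Statistical Society B*, *80*, 649–679.

Ndiaye, E. (2022). Stable conformal prediction sets. *Proceedings of Machine Learning Research*, *162*.

Otto, F., & Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, *173*, 361–400.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, *23*, 470–472.

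Shamir, A. (1979). How to share a secret. *Communications of the ACM*, *22*, 612–613.

Steinberger, L., & Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics*, *51*, 290–311.

Tibshirani, R. J., Barber, R. F., & Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: The continuous case. *Annals of Mathematical Statistics*, *18*, 529–539.

Vovk, V. (2019). Universally consistent conformal predictive distributions. *Proceedings of Machine Learning Research*, *105*.

Vovk, V., Gammerman, A., & Shafer, G. (2005). *Algorithmic learning in a random world*. New York: Springer.

Vovk, V., Nouretdinov, I., Manokhin, V., & Gammerman, A. (2017). Conformal predictive distributions with kernels. arXiv:1710.08894.

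Vovk, V., Petej, I., Toccaceli, P., & Gammerman, A. (2019a). Conformal calibrators. arXiv:1902.06579.

Vovk, V., Petej, I., Nouretdinov, I., Manokhin, V., & Gammerman, A. (2019b). Computationally efficient versions of conformal predictive distributions. arXiv:1911.00941.

Vovk, V., Shen, J., Manokhin, V., & Xie, M. (2019c). Nonparametric predictive distributions based on conformal prediction. *Machine Learning*, *108*, 445–474.
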